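# On the Optimality of Two-Block Gibbs Samplers among Procedures Using Conditional Draws and Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

For a normal hierarchy $(\mu,\beta)\in\mathbf R^m\times\mathbf R^n$ with a log-concave likelihood for $\beta$, Nygren bounds the drift of the two-block Gibbs sampler by that of the same sampler without data. We ask how much faster any other procedure can be if it uses the $\beta$-update as a black box and may also evaluate the log-likelihood and its gradient.

Let $\kappa$ be the relaxation time without data, and let $\epsilon\le1/4$ be the required accuracy in total variation. Suppose that $\kappa$ and $m/\epsilon$ exceed universal constants, and that every direction of $\mu$ has relaxation time at least $\kappa/2$. We show that order $\kappa\log(m/\epsilon)$ updates of $\beta$ are needed in the worst case, as long as the total number of updates and evaluations is below a constant times $(n\epsilon^4/m^5)^{1/3}$. The plain Gibbs sampler attains this order without any evaluations. Within that budget, reparameterization, interweaving and gradient moves therefore gain at most a constant factor. The hard likelihoods are normal linear regressions with $m$ interval constraints.

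The proof has two parts. A complex zero of the marginal likelihood gives the bound for procedures that use only conditional draws. An exact calculation for Wishart matrices then shows that nuisance coefficients can hide the relevant part of the data from gradient evaluations, even when conditional draws are also observed.

## 1 Introduction

When a Gibbs sampler mixes slowly, it is natural to keep its conditional updates and organize them differently. Common remedies include overrelaxation (Adler, 1981), non-centered parameterizations (Papaspiliopoulos, Roberts and Sköld, 2007), interweaving (Yu and Meng, 2011) and added gradient moves. Nygren studies the unmodified two-block sampler for normal priors and log-concave data. He chooses the length of his inner loop from the sampler without data, and finds numerically that it grows linearly with the population precision. We ask whether this cost can be avoided.

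Nygren's sampler is an instance of the proximal sampler of Lee, Shen and Tian (2021). Chen, Chewi, Salim and Wibisono (2022) give rates for it and show that they are sharp for that particular chain. Lower bounds for arbitrary algorithms are known for other kinds of access. Chewi et al. (2023) and Zhou and Suzuki (2026) treat exact gradients, while Chatterji, Bartlett and Long (2022) and Chen, Chewi, Daskalakis and Rakhlin (2026) treat noisy ones. For light-tailed noise and fixed curvature, the last two papers give one bound linear in the noise variance and a separate bound involving the logarithm of the accuracy. Our bound is the product of the two analogous factors. We know of no earlier lower bound for procedures that combine exact conditional draws with exact gradients.

Section 2 defines the procedures and recalls the upper bound. Section 3 treats procedures using only conditional draws. Section 4 adds gradients and contains the main result, Theorem 4.1. Section 5 gives examples, and section 6 discusses the scope of the result. Two lemmas are proved in the appendices, sections 7 and 8.

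Three ideas are borrowed. Analyticity as an obstruction to fast simulation appears in Nacu and Peres (2005). Dividing the relative entropy of a conditioning among coordinates is the device of Raz (1998). The invariance of a Wishart matrix under adaptive matrix-vector products was used by Braverman, Hazan, Simchowitz and Woodworth (2020). Conditional draws break that invariance, and section 8 accounts for them.

## 2 Background

### 2.1 The Model

As in subsection 3.2 of Nygren, let
$$\mu\sim N_m(\nu,P_0^{-1}),\qquad \beta\mid\mu\sim N_n(X\mu,P^{-1}),$$
with a log-concave likelihood $f(\beta)$. We assume that $X$ has rank $m$. Let $\kappa_1\ge\dots\ge\kappa_m>1$ be the eigenvalues of $I+P_0^{-1}X^TPX$, and put $\lambda_j=1-1/\kappa_j$.

A singular value decomposition of $P^{1/2}XP_0^{-1/2}$ gives separate affine changes of $\mu$ and $\beta$ after which $\beta=(u,w)\in\mathbf R^m\times\mathbf R^{n-m}$ and the prior is
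$$\mu\sim N(0,I),\qquad u_j\mid\mu\sim N(\sqrt{\lambda_j}\,\mu_j,\,1/\kappa_j),\qquad w\sim N(0,I).$$
Here $w$ and the pairs $(\mu_j,u_j)$ are independent. We use these coordinates throughout. The prior of $u$ is $N(0,I)$. Whatever the likelihood, the $\mu_j$ are independent given $\beta$, with
$$\mu_j\mid\beta\sim N(\sqrt{\lambda_j}\,u_j,\,1/\kappa_j).\tag{1}$$
Without data, the Gibbs sampler makes $\mu_j$ an autoregression with coefficient $\lambda_j$ and relaxation time $\kappa_j$.

Let $\mathcal F$ be the class of log-concave likelihoods for which the posterior mean of $|\mu|^2$ is at most $2m$. Let $\mathcal R$ be the class of constrained regressions
$$f(\beta)=\mathbf 1\{u\in[-1,1]^m\}\,e^{-V(\beta)},\qquad V(\beta)=\tfrac12|y-A\beta|^2,$$
with $y$ and $A$ arbitrary. By (1), $\mathcal R\subset\mathcal F$.

### 2.2 Sampling Procedures

A procedure knows the prior and the class to which $f$ belongs. It learns about $f$ through two operations.

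- A *draw* names any $\mu\in\mathbf R^m$ and returns a fresh sample from the posterior conditional distribution of $\beta$ given $\mu$.
- A *probe*, for $f\in\mathcal R$, names any $\beta\in\mathbf R^n$ and returns $V(\beta)$ and $\nabla V(\beta)$.

An $(N,M)$-*procedure* makes at most $N$ draws and $M$ probes, and then outputs $\hat\mu\in\mathbf R^m$. Its choices are arbitrary measurable functions of a random seed and the earlier answers. Its *error* is the total variation distance between the law of $\hat\mu$ and the posterior of $\mu$.

### 2.3 The Gibbs Sampler

The following is a consequence of known results.

**Theorem 2.1.** *For $f\in\mathcal F$, the Gibbs sampler started at $u=0$ has error at most $\sqrt m\,\lambda_1^k$ after $k+\lceil\kappa_1\rceil$ draws.*

*Proof.* Put $\xi_j=\sqrt{\kappa_j-1}\,u_j$ and $\tilde\mu_j=\sqrt{\kappa_j}\,\mu_j$. Then $\tilde\mu\mid\xi\sim N(\xi,I)$, so the $\xi$-chain is the proximal sampler with step size one. By Prékopa (1973), its target $\pi$ is $\alpha$-strongly log-concave with $\alpha=1/(\kappa_1-1)$. Theorems 1 and 2 of Chen et al. (2022) state that the laws $\rho_k$ of its iterates satisfy
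$$W_2(\rho_k,\pi)\le(1+\alpha)^{-k}W_2(\rho_0,\pi),\qquad KL(\rho_k\|\pi)\le W_2^2(\rho_0,\pi)/k.$$
Here $(1+\alpha)^{-1}=\lambda_1$ and $W_2^2(\rho_0,\pi)\le E|\tilde\mu|^2\le2m\kappa_1$. Apply the first bound for $k$ steps, the second for $\lceil\kappa_1\rceil$ further steps, and then Pinsker's inequality. A likelihood that vanishes somewhere is almost everywhere a decreasing limit of positive log-concave functions, and the bounds pass to the limit by dominated convergence. □

## 3 Procedures Using Conditional Draws

Fix a log-concave function $\ell$ on $\mathbf R$ that is positive on some interval and is not the exponential of a polynomial of degree at most two. In this section the likelihoods are
$$f_z(\beta)=\prod_{j=1}^m\ell(u_j)e^{z_ju_j},\qquad z\in[-1,1]^m.\tag{2}$$
Constants may depend on $\ell$ and on nothing else. We write $U$ for the uniform distribution on $[-1,1]$.

### 3.1 Complex Data

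For complex $\zeta$, define
$$Z(\zeta)=\int\ell(u)e^{\zeta u-u^2/2}\,du.$$

**Fact 3.1.** *$Z$ has a zero $\zeta_0=s_0+it_0$ with $t_0\ne0$.*

*Proof.* Since $\ell$ grows at most exponentially, $Z$ is entire of order at most two. If it had no zero, Hadamard's factorization theorem would make it the exponential of a quadratic. Then $\ell(u)e^{-u^2/2}$ would be proportional to a normal density, which we have excluded. Finally, $Z$ is positive on $\mathbf R$. □

Put $h=|t_0|+1$ and $\kappa_0=\max(2,h^2)$. Let $\mathcal D$ be the rectangle $|\mathrm{Re}\,\zeta|<|s_0|+2$, $|\mathrm{Im}\,\zeta|<h$.

In a draw at $\mu$, the $u_j$ are independent with densities $q_j(\cdot\mid\sqrt{\lambda_j}\mu_j,z_j)$, where
$$q_j(u\mid a,\zeta)=\frac{\ell(u)e^{\zeta u-\kappa_j(u-a)^2/2}}{\int\ell(v)e^{\zeta v-\kappa_j(v-a)^2/2}\,dv}.$$
Posterior expectations have $Z$ in the denominator and can have a pole at $\zeta_0$. The next lemma shows that the conditional densities have no pole there.

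**Lemma 3.1.** *If $\kappa_j\ge\kappa_0$, then $q_j(u\mid a,\cdot)$ is holomorphic on $\mathcal D$ for all $u$ and $a$, and*
$$|q_j(u\mid a,\zeta)|\le e^{h^2/\kappa_j}\,q_j(u\mid a,\mathrm{Re}\,\zeta).$$

*Proof.* Write $\zeta=s+it$, and let $v$ have density $q_j(\cdot\mid a,s)$. The variance inequality (Brascamp and Lieb, 1976; Theorem 3.1 in Nygren) says that a log-concave likelihood cannot increase the variance of a normal prior. Hence $Var(v)\le1/\kappa_j$. The modulus of the denominator at $\zeta$, divided by its value at $s$, is therefore
$$|Ee^{it(v-Ev)}|\ge1-\frac{t^2}{2\kappa_j}\ge e^{-h^2/\kappa_j}.\qquad\square$$

We also need a standard quantitative form of analytic continuation.

**Lemma 3.2.** *There are constants $C<\infty$ and $\theta\in(0,1)$ such that every bounded holomorphic function $G$ on $\mathcal D$ satisfies*
$$|G(\zeta_0)|\le C\Big(\sup_{\mathcal D}|G|\Big)^{1-\theta}\Big(\int|G|\,dU\Big)^{\theta}.$$

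*Proof.* See section 7. □

### 3.2 The Lower Bound

**Theorem 3.1.** *There are constants $c,C>0$ with the following property. Let $\bar e$ be the error of an $(N,0)$-procedure for $f_z$, averaged over $z\sim U^m$. If $\bar e\le1/2$, then*
$$\bar e\ge c\sum_{j:\,\kappa_j\ge\kappa_0}e^{-CN/\kappa_j}.$$

*Proof.* We may assume that exactly $N$ draws are made. Their $w$-components do not depend on $z$ and can be included in the seed. Let $\tau$ consist of the seed and the $N$ values of $u$, and let $Q$ be the joint law of $(z,\tau)$.

Given $z$, the density of $\tau$ with respect to the law of the seed times Lebesgue measure is $\prod_jA_j(z_j,\tau)$, where
$$A_j(\zeta,\tau)=\prod_{k=1}^Nq_j(u_{kj}\mid a_{kj}(\tau),\zeta)$$
and $a_{kj}(\tau)$ is determined by the $k$th request. Put $\bar A_j(\tau)=\int A_j(s,\tau)\,U(ds)$. Under $Q$, the $z_j$ are independent given $\tau$, with densities $A_j(\cdot,\tau)/\bar A_j(\tau)$ relative to $U$.

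*Step 1: Dividing the error among the coordinates.* Let $\Pi=\bigotimes_j\Pi_j$ be the law of $(z,\mu)$ when $z\sim U^m$ and $\mu$ has the posterior for $f_z$. Its total variation distance from the marginal $Q_{z,\hat\mu}$ is $\bar e$. Let $r\le1$ be the density of $Q_{z,\hat\mu}\wedge\Pi$ relative to $Q_{z,\hat\mu}$, and define the probability measure
$$R=\frac{r(z,\hat\mu)}{1-\bar e}\,Q.$$
Then $R\le Q/(1-\bar e)$ and $R_{z,\hat\mu}\le\Pi/(1-\bar e)$. Both $KL(R\|Q)$ and $KL(R_{z,\hat\mu}\|\Pi)$ are thus at most $2\bar e$.

Let $S_j$ be the law of $(z_j,\tau)$ obtained by taking $\tau\sim R_\tau$ and then $z_j\sim Q(\cdot\mid\tau)$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Together with the chain rule, this gives
$$\sum_jKL(R_{z_j,\tau}\|S_j)\le2\bar e,\qquad\sum_jKL(R_{z_j,\hat\mu_j}\|\Pi_j)\le2\bar e.$$
Let $d_j$ be the total variation distance between $\Pi_j$ and the law of $(z_j,\hat\mu_j)$ under $S_j$. By Pinsker's inequality and the triangle inequality,
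$$\sum_jd_j^2\le4\bar e.\tag{3}$$

*Step 2: Continuing one coordinate.* Fix $j$ with $\kappa_j\ge\kappa_0$. Put $g(x)=\exp(-it_0x/\sqrt{\lambda_j})$ and
$$F(\zeta)=\int g(\hat\mu_j(\tau))\,\frac{A_j(\zeta,\tau)}{\bar A_j(\tau)}\,R_\tau(d\tau).$$
Since $R_\tau\le2Q_\tau$, Lemma 3.1 bounds the integral of the modulus, for $\zeta\in\mathcal D$, by
$$2e^{h^2N/\kappa_j}\int A_j(\mathrm{Re}\,\zeta,\tau)\prod_{i\ne j}\bar A_i(\tau)\,d\tau=2e^{h^2N/\kappa_j}.$$
The equality holds because the last integrand is the density of $\tau$ when $z_j=\mathrm{Re}\,\zeta$ and the other coordinates are uniform. Cauchy's formula and Fubini's theorem show that $F$ is holomorphic on $\mathcal D$.

By (1), the posterior mean of $g(\mu_j)$ when $z_j=s$ is
$$F^*(s)=b_j\frac{Z(s-it_0)}{Z(s)},\qquad b_j=e^{-t_0^2/(2(\kappa_j-1))}\ge e^{-t_0^2/2}.$$
Testing $S_j$ and $\Pi_j$ against functions $\chi(z_j)g(\mu_j)$ with $|\chi|\le1$ gives $\int|F-F^*|\,dU\le2d_j$.

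*Step 3: Evaluating at the zero.* Let $G(\zeta)=Z(\zeta)F(\zeta)-b_jZ(\zeta-it_0)$. Step 2 shows that
$$\sup_{\mathcal D}|G|\le Ce^{h^2N/\kappa_j},\qquad\int|G|\,dU\le Cd_j.$$
On the other hand, $|G(\zeta_0)|=b_jZ(s_0)\ge e^{-t_0^2/2}Z(s_0)>0$. Lemma 3.2 yields $d_j\ge c'e^{-C'N/\kappa_j}$, and (3) completes the proof. □

## 4 Procedures That Also Use Gradients

One gradient of $\log f_z$ reveals $z$. We therefore add nuisance coefficients that conceal $z$ from the probes and leave the posterior of $\mu$ almost unchanged.

### 4.1 Hiding a Residual Sum of Squares

Let $B=(b,B_0)$ be a $J\times(J+1)$ matrix of independent standard normal entries, with first column $b$, and put $H=B^TB$. Write vectors as $v=(x,s)\in\mathbf R\times\mathbf R^J$, and let $e_0=(1,0)$.

For $\delta\in\mathbf R$, consider an adaptive, randomized player who does not see $B$ and has two kinds of move.

- A *product* names $v$ and returns $(H+\delta e_0e_0^T)v$.
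- A *sample* names $x\in[-2,2]$ and returns $s=B_0^{-1}(\eta-bx)$, with a fresh $\eta\sim N(0,I_J)$. Thus $s$ has density proportional to $e^{-|B(x,s)|^2/2}$.

The minimum of the quadratic form over $s$ at $x=1$ is $\delta$. The next lemma says that this minimum cannot be found in few moves.

**Lemma 4.1.** *For any player making at most $K\ge1$ moves and any $\delta\in[0,1]$, the laws of the player's record (seed and answers) under $\delta$ and under $0$ are within $22(K^3/J)^{1/4}$ in total variation.*

*Proof.* See section 8. □

### 4.2 The Main Theorem

From now on $\ell(u)=e^{-u^2/2}\mathbf 1\{|u|\le1\}$, so the constants of section 3, including $\kappa_0$, are universal.

**Theorem 4.1.** *There are universal constants $c,C>0$ such that the following holds for every prior in subsection 2.1. Let $0<\epsilon\le1/4$, and assume that*
$$n\ge C\,m^5(N+M+1)^3/\epsilon^4.\tag{4}$$
*If an $(N,M)$-procedure has error at most $\epsilon$ for every $f\in\mathcal R$, then*
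$$\epsilon\ge c\sum_{j:\,\kappa_j\ge\kappa_0}e^{-CN/\kappa_j}.$$
*In particular, $N\ge C^{-1}\kappa_j\log(cj/\epsilon)$ for every $j$ with $\kappa_j\ge\kappa_0$.*

*Proof.* Put $K=N+M+1$ and $J=\lceil(88m/\epsilon)^4K^3\rceil$. By (4), $w$ contains $2m$ disjoint blocks of length $J$, which we label $w_{j,\pm}$. Give each block its own independent copy $B_{j,\pm}$ of $B$. For $z\in[-1,1]^m$ and $\sigma>0$, set
$$x_{j,\pm}=1\pm u_j,\qquad s_{j,\pm}=\sigma w_{j,\pm},\qquad\delta_{j,\pm}=(1\mp z_j)/2\in[0,1],$$
and
$$V(\beta)=\frac12\sum_{j,\pm}\Big(|B_{j,\pm}(x_{j,\pm},s_{j,\pm})|^2+\delta_{j,\pm}x_{j,\pm}^2\Big).$$
This is a sum of squares of affine functions, so it defines a member of $\mathcal R$. Note that
$$\tfrac12\big(\delta_{j,+}x_{j,+}^2+\delta_{j,-}x_{j,-}^2\big)=\tfrac12(1+u_j^2)-z_ju_j.\tag{5}$$
We run the procedure on this random likelihood and alter its answers in two steps.

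*Step 1: Simplifying the draws.* Call a distribution *flat* if it is computed without the prior factor $\exp(-\sum|s_{j,\pm}|^2/(2\sigma^2))$. The integral of $e^{-|B(x,s)|^2/2}$ over $s$ does not depend on $x$. By (5), the flat posterior of $\mu$ is therefore the posterior for $f_z$. Likewise, a flat draw is obtained by taking $u$ from a draw for $f_z$ and then making one sample move at $x_{j,\pm}$ in each block. Any remaining coordinates of $w$ are standard normal.

Reweighting a probability measure by a factor $\psi\in(0,1]$ changes it by at most $1-E\psi$ in total variation. In each block, $E(|s|^2\mid u,B)\le\|B_0^{-1}\|^2(J+4|b|^2)$ under the flat distribution. Hence the posterior and every conditional distribution are within
$$\min\Big\{1,\ \frac1{2\sigma^2}\sum_{\text{blocks}}\|B_0^{-1}\|^2(J+4|b|^2)\Big\}$$
of their flat versions. This bound involves neither $z$ nor the requested $\mu$, and its expectation tends to zero as $\sigma\to\infty$. Choose $\sigma$ so that the expectation is at most $\epsilon/(2N+2)$.

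Now supply the procedure with flat draws. For every $z$, the law of its output, averaged over the matrices, is within $3\epsilon/2$ of the posterior for $f_z$.

*Step 2: Removing $z$ from the probes.* A probe can be answered from one product move in each block. Replace $\delta_{j,\pm}$ by zero in these products, one block at a time, while continuing to generate $u$ from $f_z$.

Lemma 4.1 applies to each replacement. The player knows $z$, generates the values of $u$ and all other blocks privately, and runs the procedure. It makes at most $K$ moves. The $2m$ replacements together change the law of the output by at most $44m(K^3/J)^{1/4}\le\epsilon/2$.

*Step 3: Conclusion.* The resulting experiment depends on $z$ only through its $N$ draws for $f_z$. It is therefore an $(N,0)$-procedure for the family (2), with the matrices included in its seed. Its error is at most $2\epsilon\le1/2$ for every $z$, and Theorem 3.1 gives the first assertion. Keeping the first $j$ terms of the sum gives the second. □

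**Corollary 4.1.** *In the setting of Theorem 4.1, suppose that either*

*(i) $\kappa_m\ge\max(\kappa_0,\kappa_1/2)$ and $m/\epsilon\ge c^{-2}$, or*

*(ii) $\kappa_1\ge\kappa_0$ and $\epsilon\le c^2/m$.*

*Then $N\ge(4C)^{-1}\kappa_1\log(m/\epsilon)$. The Gibbs sampler attains error $\epsilon$ on all of $\mathcal F$ with at most $4\kappa_1\log(m/\epsilon)$ draws and no probes.*

*Proof.* Take $j=m$ in case (i) and $j=1$ in case (ii). The last statement follows from Theorem 2.1 and $\lambda_1\le e^{-1/\kappa_1}$. □

## 5 Examples

### 5.1 Example 1: Reparameterization and Interweaving

A partially non-centered sampler works with $\tilde\beta=\beta-W\mu$ for some $n\times m$ matrix $W$. Updating $\tilde\beta$ given $\mu$ is one draw. Updating $\mu$ given $\tilde\beta$ requires $V$ only on an affine set of dimension at most $m$. Since $V$ is quadratic, $m+1$ probes determine it there.

Thus $N$ iterations of such a sampler, with or without an interwoven centered update, form an $(N,(m+1)N)$-procedure on $\mathcal R$. This remains true if $W$ is chosen afresh from the history at every iteration. Overrelaxing the update (1) needs no probes. A Metropolis step, a leapfrog step, a Hessian-vector product or an exact update along a line needs at most two. Theorem 4.1 covers every combination of these moves that satisfies (4).

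### 5.2 Example 2: The Inner Loop

In Nygren's Example 1, $m=1$, $X$ is a column of ones, and $\kappa_1=1+nP/P_0$. Theorem 3.1 places no condition on $n$. Once $\kappa_1\ge\kappa_0$ and $\epsilon$ is below a universal constant, any inner loop built from conditional draws alone needs order $(1+nP/P_0)\log(1/\epsilon)$ of them in the worst case over $\mathcal F$. Linear growth in the population precision is therefore unavoidable for such loops.

### 5.3 Example 3: Normal Data

If the interval constraints are removed, the dependence on $\epsilon$ disappears. The logarithm in our bound could therefore not be obtained from normal targets.

**Claim 5.1.** *For every $\epsilon>0$, some $(\lceil\kappa_1\rceil+m,0)$-procedure has error at most $\epsilon$ for all likelihoods in $\mathcal F$ of the form $e^{-|y-A\beta|^2/2}$.*

*Proof.* In the coordinates used for Theorem 2.1, a draw returns $\xi\sim N(D\tilde\mu+a,D)$, and the target is $\tilde\mu\sim N((I-D)^{-1}a,(I-D)^{-1})$. The unknowns satisfy $0\preceq D\preceq\lambda_1I$ and $|a|^2\le2m\kappa_1$.

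Draw at $L$ times each coordinate vector, divide the answers by $L$, and project the resulting matrix onto $\{0\preceq D\preceq\lambda_1I\}$. This gives an estimate $\hat D$ that converges to $D$ in probability as $L\to\infty$, uniformly in the unknowns.

Next average $k=\lceil\kappa_1\rceil$ draws at zero to get $\bar\xi\sim N(a,D/k)$. Output $(I-\hat D)^{-1}(\bar\xi+\eta)$, where $\eta\sim N(0,I-\hat D-\hat D/k)$. This covariance is at least $(1-\lambda_1)^2I$. The output is exact when $\hat D=D$, and its law given $\hat D$ is continuous in total variation on the compact set of triples $(a,D,\hat D)$. A large enough $L$ therefore suffices. □

## 6 Concluding Discussion

Under the conditions of Corollary 4.1, the relaxation time of the sampler without data determines the worst-case number of conditional draws, up to a universal constant and including the logarithmic factor. We have not tried to optimize the constants.

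Some restriction like (4) is necessary, since $n+1$ probes determine $V$. We do not know its best form, and it excludes designs in which $\kappa_1$ is of order $n$. For those designs only Theorem 3.1 gives the full order.

The result also does not cover methods that factor the full Hessian, or that call the conditional sampler with a different prior precision or a prior mean outside the column space of $X$. Finally, the hard likelihoods of section 4 couple the coordinates of $\beta$ and are ill conditioned. Separability or good conditioning may allow faster procedures.

## 7 Appendix A: Proof of Lemma 3.2

Normalize so that $\sup_{\mathcal D}|G|=1$. Cauchy's estimate gives $|G'|\le1$ on $[-1,1]$, and so
$$a^2:=\max_{[-1,1]}|G|^2\le\int|G|^2\,dU+2\int_{-1}^1|GG'|\,ds\le5\int|G|\,dU.$$
The two-constants theorem (see Ransford, 1995), applied in $\mathcal D\setminus[-1,1]$, gives $|G(\zeta_0)|\le a^\omega$. Here $\omega\in(0,1)$ is the harmonic measure of $[-1,1]$ seen from $\zeta_0$. Take $\theta=\omega/2$. □

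## 8 Appendix B: Proof of Lemma 4.1

We may assume $J>22^4K^3$, since otherwise the bound is trivial. By conditioning on the seed, we may take the player to be deterministic.

We give the player additional information: the product with $e_0$ at the start, and the product with $(0,s)$ after each sample $s$. A product request whose answer is already known is replaced by a new one. We may then assume that there are exactly $K$ moves, and that after $q$ moves the known products are those with vectors in
$$E_q=\mathbf Re_0\oplus T_q,\qquad T_q=\mathrm{span}(t_1,\dots,t_q),$$
where $t_0=e_0,t_1,\dots,t_q$ are orthonormal. We omit the index $q$ when it is fixed, and use the following notation.

N1. $v^*$ minimizes $|Bv|^2$ over $e_0+T$, and $\Gamma=|Bv^*|^2$.

N2. $Y$ is the projection of $Hv^*$ on $E^\perp$. Since $Bv^*\perp BT$, we have $Hv^*=\Gamma e_0+Y$.

N3. $\Xi$ is the restriction of $B$ to $E^\perp$, followed by projection on $(BE)^\perp$. It has size $(J-q-1)\times(J-q)$. Its restriction to $E^\perp\cap Y^\perp$ is $\Xi'$.

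N4. For $S=E$ or $T$, let $H_S=B^T\Pi_{BS}B$, where $\Pi_{BS}$ is the orthogonal projection on $BS$. Let $\Delta_S$ be the determinant of the quadratic form $H$ restricted to $S$.

N5. The samples made so far are $(x_1,s_1),\dots,(x_k,s_k)$, and $\Omega=1+\sum_ix_i^2$.

The parameter $\delta$ affects only the $(0,0)$ entry of the observed matrix. Hence $v^*$, $Y$, $H_T$, $\Delta_T$ and $\hat\Gamma:=\Gamma+\delta$ can be computed from the record without knowing $\delta$.

### 8.1 The Density of the Record

**Claim 8.1.** *For every real $\delta$, the density of the record after $q$ moves is $\phi(\hat\Gamma-\delta)$ times a factor not involving $\delta$, where*
$$\phi(\gamma)=\gamma^{-1-k/2}\exp\Big(-\frac{\Omega\gamma}2-\frac{|Y|^2}{2\gamma}\Big)\mathbf 1\{\gamma>0\}.$$
*Moreover, given the record and $B|_E$, the vector $\Xi Y/|Y|$ is standard normal and independent of $\Xi'$.*

The density is taken with respect to successive Lebesgue measures: on $\mathbf R^J$ for each sample, and on $E_{i-1}^\perp$ for the product with $t_i$, where $E_{-1}=\{0\}$. The other components of that product are already determined by symmetry.

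*Proof.* First consider a reference game in which each sample is an independent $N(0,I_J)$ vector, unrelated to $B$. We show by induction that in this game $\Xi$ has independent standard normal entries, given the record and $B|_E$.

Suppose this holds for $E_{i-1}$, and let $t_i$ be the next unit vector. Then
$$Ht_i=H_{E_{i-1}}t_i+\Xi^T\Xi t_i=H_{E_{i-1}}t_i+r_i^2t_i+r_ig_i,\qquad r_i=|\Xi t_i|,\quad g_i\in E_i^\perp.$$
The first term is a function of $\delta$ and the preceding record. By rotation invariance, $r_i^2\sim\chi^2_{J-i}$, the vector $g_i$ is standard normal in dimension $J-i$, and the remaining block of $\Xi$ is standard normal, all independently. This proves the induction step.

The pair $(r_i^2,r_ig_i)$ has density proportional to $r_i^{-2}e^{-(r_i^2+|g_i|^2)/2}$. We also have
$$\prod_{i=0}^qr_i^2=\Delta_E,\qquad H_E=\sum_{i=0}^q(r_it_i+g_i)(r_it_i+g_i)^T.$$
Apart from the densities of the samples, the record in the reference game therefore has density proportional to $\Delta_E^{-1}\exp(-\frac12\mathrm{tr}H_E)$, on the set where $H$ is positive definite on $E$.

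The orthogonal decomposition $BE=BT\oplus\mathbf RBv^*$ and N2 give
$$\Delta_E=\Gamma\Delta_T,\qquad\mathrm{tr}H_E=\mathrm{tr}H_T+\Gamma+|Y|^2/\Gamma.$$
Positive definiteness on $E$ means positive definiteness on $T$ together with $\Gamma>0$. The part of the reference density that involves $\delta$ is thus
$$\Gamma^{-1}\exp\Big(-\frac\Gamma2-\frac{|Y|^2}{2\Gamma}\Big)\mathbf 1\{\Gamma>0\},\qquad\Gamma=\hat\Gamma-\delta.\tag{6}$$

In the actual game, the joint law of $B$ and the record has density
$$|\det B_0|^k\prod_{i=1}^k\exp\big(-\tfrac12|B(x_i,s_i)|^2+\tfrac12|s_i|^2\big)$$
relative to the reference game. Since $(x_i,s_i)-x_iv^*\in T$, the quantity $|B(x_i,s_i)|^2$ is $x_i^2\Gamma$ plus a function of the record not involving $\delta$.

To compute the determinant, decompose the domain of $B_0$ as $T\oplus\mathbf RY\oplus(E^\perp\cap Y^\perp)$ and its range as $BT\oplus\mathbf RBv^*\oplus(BE)^\perp$. This gives
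$$|\det B_0|=\Delta_T^{1/2}\,\frac{|Y|}{\sqrt\Gamma}\,|\det\Xi'|.$$
Here $Y\ne0$ almost surely, since otherwise $Bv^*$ would be orthogonal to the range of $B_0$.

Integrating over $\Xi$ multiplies (6) by $\Gamma^{-k/2}\exp(-\frac12\Gamma\sum x_i^2)$ and a factor free of $\delta$. This proves the first assertion. The weight depends on $\Xi$ only through $\Xi'$, which proves the second. □

For the rest of the proof, expectations are taken under $\delta=0$. Put
$$\Lambda_\delta=\frac{\phi(\Gamma-\delta)}{\phi(\Gamma)},\qquad\Theta=\frac{|Y|^2}{\Gamma^2}.$$
By Claim 8.1, $E\Lambda_\delta\le1$ for every real $\delta$. The total variation distance to be bounded is $E(1-\Lambda_\delta)_+$ at $q=K$.

### 8.2 The Residual Stays Large

**Claim 8.2.** *For every $q\le K$, $E[\Theta;\Gamma\ge1]\le20K$.*

*Proof.* We have $k\le K$ and $\Omega\le1+4K$. On $\{\Gamma\ge1\}$,
$$\Lambda_{-1}=(1+1/\Gamma)^{-1-k/2}\exp\Big(-\frac\Omega2+\frac{|Y|^2}{2\Gamma(\Gamma+1)}\Big)\ge e^{-4K+\Theta/4}.$$
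Thus $E\exp(\frac14\Theta\mathbf 1\{\Gamma\ge1\})\le1+e^{4K}\le e^{5K}$. Apply Jensen's inequality. □

**Claim 8.3.** *At $q=K$, $E\min(1,1/\Gamma)\le52K^2/J$.*

*Proof.* The vector $p=Bv^*/\Gamma$ is the unique element of $BE$ such that $p^TBv=e_0^Tv$ for all $v\in E$, and $|p|^2=1/\Gamma$. Adjoining a new vector $v$ to $E$ therefore increases $1/\Gamma$ by
$$\frac{(e_0^Tv-p^TBv)^2}{|\Pi_{(BE)^\perp}Bv|^2}.\tag{7}$$

For a sample, take $v=(x,s)$. Then $Bv=\eta$ is a fresh standard normal vector, and (7) has conditional mean $(x^2+1/\Gamma)/(J-q-3)$. When $\Gamma\ge1$, the numerator is at most $5$.

For a product, take $v=t_{q+1}$ and write $v=\alpha Y/|Y|+v'$ with $v'\perp Y$. The increment is zero if $\alpha=0$. Otherwise it equals
$$\frac{\Theta}{\big|\,\Xi Y/|Y|+\Xi'v'/\alpha\,\big|^2}.$$
By Claim 8.1, the denominator is conditionally noncentral chi-square with $J-q-1$ degrees of freedom, given $\Xi'$. It is stochastically at least as large as a central one, so the conditional mean of the increment is at most $\Theta/(J-q-3)$.

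Initially $E(1/\Gamma)=1/(J-2)\le2/J$. The quantity $\min(1,1/\Gamma)$ can increase only while $\Gamma\ge1$. Since $J-q-3\ge J/2$, Claim 8.2 gives
$$E\min(1,1/\Gamma)\le\frac2J+\frac{2K(20K+5)}J\le\frac{52K^2}J.\qquad\square$$

### 8.3 Completing the Proof

Take $q=K$ and $0\le\delta\le1$. On $\{\Gamma\ge2\}$,
$$\log(\Lambda_\delta\Lambda_{-\delta})\ge-\frac{|Y|^2\delta^2}{\Gamma(\Gamma^2-\delta^2)}\ge-\frac{2\Theta}\Gamma.$$
Let $\psi=\min(1,2\Theta/\Gamma)$ on this event, and let $\psi=1$ elsewhere. Then $\Lambda_\delta\Lambda_{-\delta}\ge1-\psi$. Using $x+1/x\ge2+(1-x)_+^2$ for $x>0$, we obtain
$$\Lambda_\delta+\Lambda_{-\delta}\ge2+(1-\Lambda_\delta)_+^2-3\psi.$$
This also holds when $\psi=1$, since the right side is then nonpositive. The left side has expectation at most $2$, so $E(1-\Lambda_\delta)_+^2\le3E\psi$.

Finally, use $\min(1,x)\le\sqrt x$, the Cauchy–Schwarz inequality, and Claims 8.2 and 8.3:
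$$E\psi\le\Pr(\Gamma<2)+\sqrt{2\cdot20K\cdot\frac{52K^2}J}\le\frac{104K^2}J+46\sqrt{\frac{K^3}J}\le150\sqrt{\frac{K^3}J}.$$
Hence $E(1-\Lambda_\delta)_+\le\sqrt{450}\,(K^3/J)^{1/4}\le22(K^3/J)^{1/4}$. □
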